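# Convergence Rates for Misspecified Hidden Markov Models without Positivity or Identifiability

Claude

*Autonomous unpublished manuscript*

## Abstract

An $N$-state Hidden Markov Model is fitted to a geometrically mixing process which may lie outside the model. All transition matrices are allowed, and nothing is assumed about the set $M$ of best approximating parameters. We prove that the centered and scaled maximum of the log-likelihood converges in law to the maximum of a Gaussian process on $M$, and satisfies an exact law of the iterated logarithm. The excess Kullback–Leibler rate of the Maximum Likelihood estimator is $o_P(n^{-1/2})$, which yields a test for comparing two models, nested or not. Uniformly over sources the rate is $n^{-1/2}$. In general no estimator with fewer than $2N$ states improves on it, whereas an estimator with $2N$ states comes within $(\log n)^7/n$ of the best $N$-state model.

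## 1 Introduction

We study the fit of a Hidden Markov Model (HMM) with $N$ states to data that it need not have generated. Mevel and Finesso [1] obtained an iterated logarithm rate for the Maximum Likelihood estimator (MLE). They also gave a limit theorem for the likelihood ratio of two HMM classes, of the kind proved by Nishii [2] and Vuong [3] for independent data. They assumed a positive transition matrix, isolated maximizers and an invertible Fisher matrix, and singled out the misspecified case for further study.

Under misspecification, such hypotheses concern the best approximation of an unknown process. This approximation may have vanishing transition probabilities, and need not be unique even as a law. The later limit theorems [4, 5, 6, 7] keep regularity hypotheses of this kind. Without identifiability, Douc and Moulines [8] prove consistency, with no rate. The closest results on rates are the oracle inequalities of Lehéricy [9]; see also [10]. They cover nonparametric classes, but keep the transition probabilities above a bound of order $1/\log n$. Their leading constant is $1+\eta$, with a remainder $(\log n)^C/(\eta n)$. For a misspecified model this gives $n^{-1/2}$ times a power of $\log n$, which is too coarse for a limit law or a test.

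We remove positivity, identifiability and nonsingularity together. We obtain the rate of the MLE (Theorem 6.1), the limit law and the exact law of the iterated logarithm for the maximized likelihood (Theorem 7.1), and a model comparison test (Theorem 7.3). We then ask whether the rate $1/n$ of regular models can be recovered. Up to logarithms it can with $2N$ states (Theorem 8.2), and in general it cannot with $2N-1$ (Theorem 8.5).

The proofs do not use forgetting of the prediction filter. We pull the transition matrix towards the uniform one. This can lower the likelihood only slightly on any stretch of data, and at a nearly optimal parameter it can raise the likelihood only slightly on average. The change therefore has small fluctuations, and repeating the operation reduces the likelihood to an ordinary mixing sum.

## 2 Statistical model

The observations $\{Y_t,\ t\ge1\}$ form a stationary sequence with values in a measurable space. Their law $\mathbf P$ is called the source. The model has parameter $\theta=(Q,\phi)$, where:

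- $Q=(q^{ij})$, the transition matrix of the hidden chain, is an *arbitrary* stochastic matrix on $S=\{1,\dots,N\}$.
- Given the hidden chain, the observations are independent, with density $b^i_\phi$ in state $i$. The parameter $\phi$ ranges over a compact set $\Phi\subset\mathbf R^p$.

Let $\Theta$ be the compact set of all such pairs. Vectors and matrices carry the $\ell^1$ norm of their entries. Put
$$h_\phi(y)=\log\sum_i b^i_\phi(y),\qquad w_\phi(y)=e^{-h_\phi(y)}\big(b_\phi^1(y),\dots,b^N_\phi(y)\big).$$
The following assumptions, with constants $\gamma>0$ and $K\ge1$, are in force throughout.

**Assumption A :** For $k\ge1$, the strong mixing coefficient
$$\alpha(k)=\sup\big\{|\mathbf P(E\cap F)-\mathbf P(E)\mathbf P(F)| : t\ge1,\ E\in\sigma(Y_i,\,i\le t),\ F\in\sigma(Y_i,\,i\ge t+k)\big\}$$
is at most $e^{-\gamma k}$.

**Assumption B :** There is a function $H\ge1$ with $\mathbf E H(Y_1)^4\le K$ such that
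$$|h_\phi|\le H,\qquad |h_\phi-h_{\phi'}|+|w_\phi-w_{\phi'}|\le H\,|\phi-\phi'| .$$

Individual densities are allowed to vanish.

**Example 2.1** For Gaussian densities, with means and nonsingular covariances in a compact set, Assumption B holds with $H(y)=C(1+|y|^2)$ if $\mathbf E|Y_1|^8<\infty$. The proofs never use that $b^i_\phi$ integrates to one. Hence $Y_t$ may include lagged values and regressors, and Markov switching regressions are covered.

## 3 The MLE and the contrast function

For an interval $I$ of integers, define
$$L_I(\theta)=\log\sum_{x\in S^I}\ \prod_{t\in I}b_\phi^{x_t}(Y_t)\prod_{t,\,t+1\in I}q^{x_tx_{t+1}}\ \in[-\infty,\infty).$$
For any function of intervals, the subscript $n$ stands for $[1,n]$. Thus $L_n-\log N$ is the log-likelihood with uniform initial law. Put $\bar L_n=\max_\Theta L_n$.

Let $e=(1,\dots,1)^*$, where $*$ denotes transposition. For $0<s\le1$, define
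$$\theta^s=\big(e^{-s}Q+(1-e^{-s})N^{-1}ee^*,\ \phi\big),\qquad \Theta^s=\{\theta^s:\theta\in\Theta\},\qquad a_s=\log(4N/s).$$
We have $(\theta^s)^t=\theta^{s+t}$, so $\Theta^t\subset\Theta^s$ for $s\le t$. On $\Theta^s$, all transition probabilities are at least $s/(2N)\ge e^{-a_s}$.

**Lemma 3.1** *Let $I,J$ be adjacent intervals.*

*(i) $L_{I\cup J}\le L_I+L_J$ on $\Theta$, and $L_{I\cup J}\ge L_I+L_J-a_s$ on $\Theta^s$.*

*(ii) $L_I(\theta^s)\ge L_I(\theta)-s|I|$.*

*(iii) On $\Theta^s$, the function $R_I(\theta)=L_I(\theta)-\sum_{t\in I}h_\phi(Y_t)$ satisfies $-a_s(|I|-1)\le R_I\le0$ and*
$$|R_I(\theta)-R_I(\theta')|\le (4N/s)^2\,|\theta-\theta'|\sum_{t\in I}H(Y_t).$$

**Proof:** We can write $e^{L_{I\cup J}}=\sum_{i,j}u_iq^{ij}v_j$ with $u,v\ge0$, $\sum u_i=e^{L_I}$ and $\sum v_j=e^{L_J}$. This gives (i). The matrix of $\theta^s$ dominates $e^{-s}Q$, which gives (ii). Since $L_{\{t\}}=h_\phi(Y_t)$, the first part of (iii) follows from (i).

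Finally, $R_I$ is obtained from $L_I$ by replacing $b$ with $w$. Regard it as a function of $Q$ and of probability vectors $w_t$, $t\in I$, on the convex set where $q^{ij}\ge e^{-a_s}$. Its derivative in $q^{ij}$ lies between $0$ and $|I|/q^{ij}$. As a function of one $w_t$ it has the form $\log\sum_ic_iw_t^i$, with $c_i/c_j\le e^{2a_s}$. So its derivative in $w^i_t$ lies between $0$ and $e^{2a_s}$. Assumption B concludes. ∎

As in Leroux [11], subadditivity defines the contrast
$$\ell(\theta)=\lim_n \mathbf E L_n(\theta)/n=\inf_n\mathbf EL_n(\theta)/n .$$
It is upper semicontinuous, by Fatou's lemma and $L_n\le\sum_t H(Y_t)$, and it is finite on each $\Theta^s$. Define
$$\bar\ell=\max_\Theta\ell,\qquad r(\theta)=\bar\ell-\ell(\theta),\qquad M=\{\theta : r(\theta)=0\}.$$
The set $M$ is compact and nonempty. When Kullback–Leibler rates are finite, $r(\theta)$ is the rate of $\theta$ minus the smallest rate in the model. Lemma 3.1 gives
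$$r(\theta^s)\le r(\theta)+s,\qquad 0\le\mathbf EL_n(\theta^s)-n\ell(\theta^s)\le a_s. \tag{1}$$

**Definition 3.2** *Fix $c_0\ge1$. For $n\ge3$, an MLE is a measurable $\widehat\theta_n\in\Theta^{1/n}$ with $L_n(\widehat\theta_n)\ge\bar L_n-c_0\log n$.*

If $\theta$ maximizes $L_n$ over all of $\Theta$, then $\theta^{1/n}$ is an MLE, by Lemma 3.1(ii).

From now on, $C$ denotes constants depending only on $N,\Phi,\gamma,K,c_0$. Any further dependence is indicated.

**Remark 3.3** The asymptotic results also cover all HMM's on a finite alphabet, with unrestricted emission probabilities. Discard the letters of probability zero. If $y$ occurs $n_y$ times, then $L_n(\theta)\le n\log N+n_yh_\phi(y)$. Hence, for $c$ large, the compact set $\{\min_yh_\phi(y)\ge-c\}$ contains $M$ and, almost surely for large $n$, every MLE. Assumption B holds on this set.

**Remark 3.4** There is no Gaussian limit theorem on all of $\Theta$. Let $Q$ be the $2\times2$ identity matrix, with densities $\mathcal N(\pm1,1)$, and let the data be independent standard normal. Then $L_n$ equals $-\frac12\sum Y_t^2+|\sum Y_t|$ up to deterministic and bounded terms. The proofs must therefore use optimality of the parameter.

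## 4 Deviation inequalities

Given a block length $m$, put $I_i=((i-1)m,im]$ and $U_i=(Y_t)_{t\in I_i}$. The sequence $(U_i)$ satisfies Assumption A with the same $\gamma$.

### 4.1 Additive functionals

Let $f$ be bounded, and let $v^2=\sum_{i\in\mathbf Z}|\mathrm{Cov}(f(U_1),f(U_{1+|i|}))|$. By Merlevède, Peligrad and Rio [12, Theorem 2], there is $c=c(\gamma)>0$ such that, for $k\ge2$,
$$\mathbf P\Big[\Big|\sum_{i\le k}(f(U_i)-\mathbf Ef)\Big|\ge z\Big]\le2\exp\Big(-\frac{cz^2}{kv^2+\|f\|_\infty^2+z\|f\|_\infty\log^2k}\Big).$$
Davydov's covariance inequality [13] bounds the covariance at lag $i$ by $C\alpha(i)^{1/2}\|f\|_4^2$, so $v\le C\|f\|_4$. Thus, for $k,x\ge1$, with probability at least $1-2e^{-x}$,
$$\Big|\sum_{i\le k}(f(U_i)-\mathbf Ef)\Big|\le C\|f\|_4\sqrt{kx}+C\|f\|_\infty\, x\log^2(3k). \tag{2}$$

**Lemma 4.1** *Let $T$ be a nonrandom subset of $\Theta$ or $\Theta^2$. Suppose that, for $\tau,\tau'\in T$,*
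$$|f_\tau|\le b,\qquad\|f_\tau\|_4\le v,\qquad|f_\tau-f_{\tau'}|\le\Lambda|\tau-\tau'|,$$
*where $\Lambda$ is a function of the block with $\|\Lambda\|_4\le\kappa v$, and $\kappa\ge3$. For $k,x\ge1$, with probability at least $1-Ce^{-x}$,*
$$\sup_{\tau\in T}\max_{k'\le k}\Big|\sum_{i\le k'}(f_\tau(U_i)-\mathbf Ef_\tau)\Big|\le Cv\sqrt{k(x+\log\kappa)}+Cb\,(x+\log(\kappa k))^5 .$$

**Proof:** Put $y=x+\log(\kappa k)$ and $l_0=\lceil\log_2(ke^x)\rceil\le Cy$. For $0\le l\le l_0$, take a net $T_l\subset T$ of mesh $2^{-l}/\kappa$, with $\log|T_l|\le C(l+\log\kappa)$. Link each point of $T_l$ to a nearest point of $T_{l-1}$. The corresponding difference of functions is bounded by $2b$ and has $L^4$ norm at most $2^{1-l}v$.

Apply (2) to the points of $T_0$ and to all links, with $x+C(l+\log\kappa)$ in place of $x$ at level $l$. The error in replacing $T$ by $T_{l_0}$ is at most $2^{-l_0}\kappa^{-1}\sum_i(\Lambda(U_i)+\mathbf E\Lambda)$. By Markov's inequality, this exceeds $v$ with probability at most $2e^{-x}$. Summing over levels proves the bound for $k'=k$, with $y^4$ in place of $y^5$.

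Each $[1,k']$ is a disjoint union of dyadic intervals of distinct lengths. There are at most $2^{l+1}$ dyadic intervals of length $2^{\lfloor\log_2k\rfloor-l}$ in $[1,k]$. Apply the bound just proved to each of them, with $x+2l$ in place of $x$, and sum over $l\le\log_2k$. ∎

### 4.2 Almost additive functionals

Let $D_I$ be an integrable function of $(Y_t)_{t\in I}$, the same function for all intervals of a given length. We call $D$ *$a$-additive* if
$$|D_{I\cup J}-D_I-D_J|\le a\quad\text{for all adjacent }I,J .$$
By Fekete's lemma, the drift $\mu=\lim\mathbf ED_k/k$ then exists, and $|\mathbf ED_k-k\mu|\le a$.

**Lemma 4.2** *Let $D(\theta)$, $\theta\in T\subset\Theta$, be $a$-additive, with*
$$|D_I(\theta)-D_I(\theta')|\le\kappa a|\theta-\theta'|\sum_{t\in I}H(Y_t),\qquad\kappa\ge3 .$$
*Let $m\le n$ and $x\ge1$. With probability at least $1-Ce^{-x}$, for all $\theta\in T$ and all multiples $k\le n$ of $m$,*
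$$\Big|D_k-k\mu-\sum_{i\le k/m}(D_{I_i}-\mathbf ED_m)\Big|\le Ca\sqrt{\frac nm\big(x+\log(\kappa m)\big)}+Ca\,(x+\log(\kappa n))^6 .$$
*If also $|D_I|\le a|I|$, the bound holds for all $k\le n$ after adding $3am$.*

**Proof:** Call $((i-1)m2^l,\,im2^l]$ a block of level $l$. For such a block $J$ with $l\ge1$ and halves $J',J''$, put $\delta_J=D_J-D_{J'}-D_{J''}$. Split $[1,k]$ into maximal blocks, and halve these repeatedly. This gives
$$D_k=\sum_{i\le k/m}D_{I_i}+\sum_{l\ge1}\ \sum_{J\subset[1,k]\text{ of level }l}\delta_J+\epsilon_k,\qquad|\epsilon_k|\le a\log_2n .$$
Subtract expectations. At level $l$, apply Lemma 4.1 with $b=v=a$, and with $C\kappa m2^l$ and $x+l$ in place of $\kappa$ and $x$. There are at most $n/(m2^l)$ blocks at this level, and at most $\log_2n$ levels. Summing gives the first assertion. Under the additional hypothesis $|\mu|\le a$, so an incomplete last block contributes at most $3am$. ∎

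## 5 Approximation of the likelihood near its maxima

When $\ell(\theta)$ is finite, put $Z_k(\theta)=L_k(\theta)-k\ell(\theta)$. The following is the main estimate.

**Proposition 5.1** *Let $1/n\le s\le t\le1$ and $1\le x\le\log n$. With probability at least $1-Ce^{-x}$, for all $k\le n$ and all $\theta$ such that $r(\theta^s)\le t$,*
$$|Z_k(\theta^t)-Z_k(\theta^s)|\le Ca_s^2\,t^{1/8}\sqrt{nx}.$$

**Proof:** Put $a=2a_s$ and
$$D_I=L_I(\theta^t)-L_I(\theta^s)+(t-s)|I| .$$
By Lemma 3.1, $D$ is $a$-additive, $0\le D_I\le a|I|$, and the Lipschitz condition of Lemma 4.2 holds with $\kappa=Cs^{-2}$. The quantity to be bounded is $|D_k-k\mu|$. Since $\ell(\theta^t)\le\bar\ell$, the drift satisfies
$$\mu\le r(\theta^s)+t\le2t .$$

We claim that, for every $m$,
$$\mathbf E(D_m-2a)_+\le m\mu. \tag{3}$$
Among $I_1,\dots,I_k$, select the blocks with $D_{I_i}>2a$. Isolating them in $[1,km]$ takes at most two cuts per selected block, and $D$ is nonnegative on the remaining pieces. Hence $D_{km}\ge\sum_{i\le k}(D_{I_i}-2a)_+$. Take expectations, divide by $k$, and let $k\to\infty$ to get (3).

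Choose $m=\lceil t^{-1/4}\rceil$. By (3) and $D_m\le am$,
$$\mathbf E(D_m-2a)_+^4\le(am)^3\cdot 2mt\le32a^3 ,$$
so $\|D_m\|_4\le5a$. Apply Lemma 4.1 to the block values, with $v=5a$, $b=am$ and $\kappa=Cms^{-2}$. Apply Lemma 4.2 to the remainder. Since $\log(Cms^{-2})\le Ca$, we obtain
$$|D_k-k\mu|\le Ca^{3/2}\sqrt{nx/m}+Cam\log^6n .$$
Here $m^{-1/2}\le t^{1/8}$. Also $m\log^6n\le Ct^{1/8}\sqrt n$, because $t^{3/8}\sqrt n\ge n^{1/8}$. ∎

For $j\ge0$ and block length $m=2^j$, define the ordinary sums
$$S^j_k(\theta)=\sum_{i\le k/m}\big(L_{I_i}(\theta^{1/m})-\mathbf EL_m(\theta^{1/m})\big).$$
Define also
$$A_n=\{\theta\in\Theta : r(\theta^{1/n})\le n^{-1/3}\},\qquad E_n=\Big\{\max_{t\le n}H(Y_t)\le n^{1/3}\Big\}.$$
By (1), $M\subset A_n$. Moreover $\mathbf P(E_n^c)\le Kn^{-1/3}\le Ke^{-x}$ when $x\le\frac13\log n$.

**Proposition 5.2** *Let $n\ge2^{7j}$ and $1\le x\le\frac13\log n$. With probability at least $1-Ce^{-x}$,*
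$$\sup_{\theta\in A_n}\max_{k\le n}|Z_k(\theta^{1/n})-S_k^j(\theta)|\le C2^{-j/10}\sqrt{nx},$$
*where $C$ does not depend on $j$.*

**Proof:** Let $j_n=\lfloor\frac13\log_2n\rfloor\ge j$. We pass from $1/n$ to $2^{-j}$ through the pairs
$$(s,t)=(1/n,\,2^{-j_n})\qquad\text{and}\qquad(s,t)=(2^{-i-1},2^{-i}),\quad j\le i<j_n .$$
For $\theta\in A_n$, each pair satisfies $r(\theta^s)\le t$, by (1) and $n^{-1/3}\le2^{-j_n}$. Apply Proposition 5.1 to the pair with $t=2^{-i}$, using $x+i\le\log n$ in place of $x$. For this pair $a_s\le C(i+1)$. With $m=2^j$, we get
$$|Z_k(\theta^{1/n})-Z_k(\theta^{1/m})|\le C\sqrt{nx}\sum_{i\ge j}(i+1)^{5/2}2^{-i/8}\le C2^{-j/10}\sqrt{nx}.$$

Next apply Lemma 4.2 to $R_I(\theta^{1/m})$, with $a=a_{1/m}\le C(j+1)$ and $\kappa=Cm^2$. In $Z_k(\theta^{1/m})-S^j_k(\theta)$ the terms $h_\phi(Y_t)$ cancel, except in an incomplete last block. On $E_n$, therefore,
$$|Z_k(\theta^{1/m})-S_k^j(\theta)|\le C(j+1)^{3/2}\sqrt{nx/m}+Cmn^{1/3}.$$
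Finally $mn^{1/3}\le m^{-1/6}\sqrt n$, since $n\ge m^7$. ∎

**Lemma 5.3** *Let $0<\eta\le1$, $n\ge C_{j,\eta}$ and $1\le x\le\frac13\log n$. With probability at least $1-Ce^{-x}$, for all $k\le n$,*
$$\sup_\theta|S_k^j(\theta)|\le C_j\sqrt{nx},\qquad\sup_{|\theta-\theta'|\le\eta}|S^j_k(\theta)-S^j_k(\theta')|\le C_j\sqrt{\eta nx}.$$

**Proof:** The absolute value and the Lipschitz constant of $\theta\mapsto L_m(\theta^{1/m})$ are at most $C_j\sum_{t\le m}H(Y_t)$. Multiply this function by the indicator that $H\le n^{1/3}$ throughout the block. On $E_n$ this changes only the centering of the sums, and by Hölder's inequality the change is at most $C_jn(n^{-4/3})^{3/4}=C_j$.

Apply Lemma 4.1 with $b=C_jn^{1/3}$. Use $(v,\kappa)=(C_j,3)$ for the functions, and $(v,\kappa)=(C_j\eta,3/\eta)$ for their differences. ∎

## 6 Rate of convergence of the MLE

**Theorem 6.1** *For $1\le x\le\frac13\log n$, uniformly over the sources satisfying Assumptions A and B,*
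$$\mathbf P\big[r(\widehat\theta_n)>C\sqrt{x/n}\,\big]\le Ce^{-x}.$$
*For each such source,*
$$r(\widehat\theta_n)=o_P\Big(\frac1{\sqrt n}\Big),\qquad r(\widehat\theta_n)=o_{a.s.}\Big(\sqrt{\frac{\log\log n}{n}}\Big).$$

**Proof:** We may assume that $n$ is large. Let $n/2\le k\le n$. Since $\Theta^{1/k}\subset\Theta^{1/n}$, we can write $\widehat\theta_k=\vartheta_k^{1/n}$. By (1) and Definition 3.2, for every $\theta\in M$,
$$Z_k(\theta^{1/n})-1\ \le\ \bar L_k-k\bar\ell\ \le\ Z_k(\vartheta_k^{1/n})-k\,r(\widehat\theta_k)+c_0\log n. \tag{4}$$
The bounds below hold for all these $k$ simultaneously, with probability at least $1-Ce^{-x}$.

Apply Lemma 4.2 to $R_I(\theta^{1/n})$ with $m=1$, and Lemma 5.3 to $S^0_k=\sum_{t\le k}(h_\phi(Y_t)-\mathbf Eh_\phi)$. They give
$$\sup_\Theta|Z_k(\theta^{1/n})|\le C\sqrt n\log^2n .$$
By (4), $r(\widehat\theta_k)\le Cn^{-1/2}\log^2n$, so $\vartheta_k\in A_n$. Proposition 5.2 and Lemma 5.3, with $j=0$, now bound both $Z$ terms in (4) by $C\sqrt{nx}$. This proves the uniform assertion.

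Now fix the source. By upper semicontinuity, every limit point of a sequence $\theta_n\in A_n$ lies in $M$. Hence $\sup_{\theta\in A_n}\mathrm{dist}(\theta,M)\to0$. Fix $j$, and choose $\eta$ with $C_j\sqrt\eta\le2^{-j/10}$. For large $n$, $\vartheta_k$ is within $\eta$ of $M$. Then (4), Proposition 5.2 and Lemma 5.3 give
$$k\,r(\widehat\theta_k)+\Big|\bar L_k-k\bar\ell-\max_MS^j_k\Big|\le C2^{-j/10}\sqrt{nx}. \tag{5}$$
As $j$ and $x$ are arbitrary, $r(\widehat\theta_n)=o_P(n^{-1/2})$.

Finally take $n=2^l$ and $x=2\log l$. By the Borel–Cantelli lemma, almost surely,
$$\limsup_{k\to\infty}\frac{k\,r(\widehat\theta_k)+|\bar L_k-k\bar\ell-\max_MS^j_k|}{\sqrt{k\log\log k}}\le C2^{-j/10}. \tag{6}$$
Let $j\to\infty$. ∎

## 7 Likelihood ratio asymptotics

We use two classical facts [13, 14]. Let $\Sigma_n$ be the partial sums of a centered stationary real sequence with a finite fourth moment and geometrically decreasing strong mixing coefficients. Then, for some $\sigma\ge0$,
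$$\Sigma_n/\sqrt n\Rightarrow\mathcal N(0,\sigma^2),\qquad\limsup_n\Sigma_n/\sqrt{2n\log\log n}=\sigma\quad\text{a.s.}$$

**Theorem 7.1** *The finite dimensional laws of $n^{-1/2}(L_n(\theta)-n\bar\ell)$, $\theta\in M$, converge to those of a centered Gaussian process $G$ with continuous paths on $M$. If $\sigma(\theta)^2$ is the variance of $G(\theta)$, then*
$$\frac{\bar L_n-n\bar\ell}{\sqrt n}\Rightarrow\max_MG,\qquad\limsup_{n\to\infty}\frac{\bar L_n-n\bar\ell}{\sqrt{2n\log\log n}}=\max_M\sigma\quad\mathbf P\text{–a.s.}$$

The form of the limit law is that found by Shapiro [15] for optimal values of regular empirical averages.

**Proof:** Up to terms bounded in probability, $S^0_n,\dots,S^j_n$ are sums over common blocks of length $2^j$. The central limit theorem gives their joint finite dimensional convergence, and Lemma 5.3 gives tightness. So the processes $n^{-1/2}S_n^j$, $j\ge0$, converge jointly in the space $\mathcal C(M)$ of continuous functions, to jointly Gaussian centered processes $G_j$.

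By Proposition 5.2, for $j'\ge j$ and $x\ge1$,
$$\mathbf P\big[\|G_j-G_{j'}\|_\infty>C2^{-j/10}\sqrt x\,\big]\le Ce^{-x}.$$
Thus $G_j$ converges in $L^2$, for the uniform norm, to a continuous centered Gaussian process $G$. Letting $n$ and then $j$ tend to infinity in Proposition 5.2 and in (5), we get
$$n^{-1/2}Z_n(\theta^{1/n})\Rightarrow G(\theta)\ \text{ in }\mathcal C(M),\qquad\bar L_n-n\bar\ell=\max_{\theta\in M}Z_n(\theta^{1/n})+o_P(\sqrt n). \tag{7}$$
This gives the limit law of $\bar L_n$.

For $\theta\in M$, the variable $L_n(\theta^{1/n})+1-L_n(\theta)$ is nonnegative. Its mean is at most $a_{1/n}+1$, by (1) and $\mathbf EL_n(\theta)\ge n\bar\ell$. Hence $L_n(\theta)-n\bar\ell=Z_n(\theta^{1/n})+O_P(\log n)$, which proves the first assertion.

Let $\sigma_j(\theta)^2$ be the variance of $G_j(\theta)$. Apply the scalar law of the iterated logarithm to $S^j_n$ at each point of a finite $\eta$-net of $M$. By Lemma 5.3 and the Borel–Cantelli argument used for (6), replacing $M$ by the net eventually costs at most $C_j\sqrt{\eta n\log\log n}$. Letting $\eta\to0$ gives
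$$\limsup_n\ \max_MS_n^j\big/\sqrt{2n\log\log n}=\max_M\sigma_j\quad\text{a.s.}$$
Since $\sigma_j\to\sigma$ uniformly on $M$, (6) completes the proof. ∎

Consider now two models satisfying Assumption B, distinguished by the superscripts $(1)$ and $(2)$. They may be nested, overlapping or disjoint. Put
$$\Delta_n=\bar L_n^{(1)}-\bar L_n^{(2)},\qquad\Delta=\bar\ell^{(1)}-\bar\ell^{(2)} .$$

**Corollary 7.2** *With $G^{(1)},G^{(2)}$ jointly Gaussian,*
$$\frac{\Delta_n-n\Delta}{\sqrt n}\Rightarrow\max_{M^{(1)}}G^{(1)}-\max_{M^{(2)}}G^{(2)},\qquad\Delta_n-n\Delta=O_{a.s.}\big(\sqrt{n\log\log n}\big).$$
*If $c_n/n\to0$ and $c_n/\sqrt{n\log\log n}\to\infty$, then almost surely, for large $n$, $\Delta_n>c_n$ if and only if $\Delta>0$.*

**Proof:** Carry out the preceding proof for the block sums of both models jointly. The almost sure bound follows from (6) and Lemma 5.3 with $j=0$, and it implies the last assertion. ∎

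Penalties of this size appear in Sin and White [16] for regular non-nested models. Corollary 8.6 shows that they are needed here even for nested orders.

The limit in Corollary 7.2 depends on the unknown sets of maximizers. Theorem 6.1 allows us to eliminate them, by combining sample splitting [17] with the batch statistic of Ibragimov and Müller [18]. Fit both models to $Y_1,\dots,Y_n$. Fix $q\ge2$, and take further intervals $J_1,\dots,J_{2q}$ of length $n$, separated from each other and from $[1,n]$ by gaps tending to infinity. Put
$$d_i=L^{(1)}_{J_{2i-1}}(\widehat\theta^{(1)}_n)-L^{(2)}_{J_{2i}}(\widehat\theta_n^{(2)}),\qquad1\le i\le q .$$
Let $\bar d$ be their mean, and $s_d^2=\sum_i(d_i-\bar d)^2/(q-1)$.

**Theorem 7.3** *If $\min_M\sigma>0$ for at least one of the two models, then $\sqrt q\,(\bar d-n\Delta)/s_d$ converges in law to Student's distribution with $q-1$ degrees of freedom.*

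**Proof:** For either model write $\widehat\theta_n=\vartheta_n^{1/n}$, and let $\pi_n$ be a measurable nearest point of $M$ to $\vartheta_n$. With probability tending to one, $\vartheta_n\in A_n$. Proposition 5.2 and Lemma 5.3 are uniform in the parameter, and by stationarity they hold on each $J=J_i$. With $Z_J=L_J-n\ell$, they give
$$L_J(\widehat\theta_n)-n\bar\ell=Z_J(\pi_n^{1/n})-n\,r(\widehat\theta_n)+o_P(\sqrt n).$$
By Theorem 6.1, $n\,r(\widehat\theta_n)=o_P(\sqrt n)$.

Every subsequence has a further subsequence along which $(\pi^{(1)}_n,\pi^{(2)}_n)$ converges in law. By Assumption A, this pair and the $2q$ processes in (7), computed on the intervals $J_i$, are asymptotically independent. So the variables $(d_i-n\Delta)/\sqrt n$ converge jointly. Conditionally on the limiting pair, their limits are independent centered normal variables with a common positive variance. The Student statistic of such variables has the stated law, whatever the variance. ∎

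## 8 The number of states needed for a fast rate

### 8.1 An estimator with $2N$ states

In this subsection we add the following assumption.

**Assumption B' :** $\mathbf E\exp(\gamma H(Y_1))\le K$.

For $\theta,\theta'\in\Theta^{1/n}$, form the $2N$-state model with densities $(b_\phi,b_{\phi'})$ and transition matrix $\mathrm{diag}(Q,Q')$. Apply to it the smoothing of Section 3, in dimension $2N$ and with $s=1/n$. Call the result $\theta\oplus\theta'$. Lemma 3.1 applies to this family, with a different Lipschitz constant of order $n^2$. Its transition probabilities are at least $e^{-a}$, where $a=\log(4Nn)$, and
$$L_I(\theta\oplus\theta')\ge\max\{L_I(\theta),L_I(\theta')\}-|I|/n. \tag{8}$$
Define the estimator
$$\widetilde\theta_n=\widehat\theta_n\oplus\check\theta_n,\qquad\check\theta_n\in\operatorname*{argmax}_{\theta\in\Theta^{1/n}}L_n(\widehat\theta_n\oplus\theta).$$

The two steps follow Audibert's star algorithm [19]. Convex combination is replaced by rare switching, as in Herbster and Warmuth [20]. As in the offset analysis of [21], the gain from combining two models will pay for their fluctuations. Here the gain is measured by a truncated variation [22].

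Let $\mathcal H_n$ consist of $\Theta^{1/n}$ and all the models $\theta\oplus\theta'$. For $\psi,\psi'\in\mathcal H_n$, the difference $D=L(\psi)-L(\psi')$ is $a$-additive. Its drift is $\mu=\ell(\psi)-\ell(\psi')$, and $|D_{\{t\}}|\le4H(Y_t)$. Put
$$V(D)=\max\sum_l\big(|D_{J_l}|-4a\big),$$
where the maximum is over all families, possibly empty, of disjoint intervals $J_l\subset[1,n]$.

**Lemma 8.1** *With probability at least $1-Cn^{-2}$, for all $\psi,\psi'\in\mathcal H_n$,*
$$|D_n-n\mu|\le\tfrac14V(D)+C\log^7n .$$

**Proof:** First fix $\psi,\psi'$ and $q\ge3$. We prove the bound with probability at least $1-Cn^{-q}$, with constants depending on $q$.

Call an interval *active* if it has a subinterval $I$ with $|D_I|>5a$. Let $m$ be the least integer in $[1,n]$ such that $[1,m]$ is active with probability greater than $1/2$. If there is none, put $m=n$.

*Size of a block.* Let $g=\lceil C\log n\rceil$ with $C$ large, and let $\tau_0=0$. Let $\tau_{l+1}$ be the first $v$ such that $(\tau_l+g,v]$ is active, or $\infty$ if there is none. The event $\{\tau_l=u\}$ depends only on $Y_1,\dots,Y_u$. On this event, $\tau_{l+1}\le m$ requires $(u+g,m]$ to be active. That interval is shorter than $m$, so it is active with probability at most $1/2$. Summing over $u$,
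$$\mathbf P[\tau_{l+1}\le m]\le\tfrac12\mathbf P[\tau_l\le m]+n\alpha(g).$$
Hence $\mathbf P[\tau_g\le m]\le2^{-g}+2n\alpha(g)\le n^{-2q}$.

If $\tau_g>m$, every $[1,k]$ with $k\le m$ splits into at most $g$ inactive intervals and $g(g+1)$ single points. By Assumption B', $\max_{t\le n}H(Y_t)\le C\log n$ outside an event of probability $n^{-2q}$. Therefore, with $b=C\log^3n$,
$$\mathbf P[|D_k|>b]\le2n^{-2q},\qquad k\le m. \tag{9}$$

*Fluctuations.* Since $\|D_m\|_2\le Cn\log n$, (9) gives $\mathbf E|D_m|\mathbf 1_{\{|D_m|>b\}}\le C/n$. In particular $m|\mu|\le|\mathbf ED_m|+a\le Cb$. Take $x=q\log n$. Apply (2) to the variables $D_{I_i}\mathbf 1_{\{|D_{I_i}|\le b\}}$, and Lemma 4.2 with $T$ a single point. Use (9) to remove the truncation and to bound the incomplete last block. We obtain
$$|D_n-n\mu|\le C(\log n)^{7/2}\sqrt{n/m}+C\log^7n. \tag{10}$$

*Variation.* Suppose $m<n$, and put $k=\lfloor n/m\rfloor$. By (2), with probability at least $1-2n^{-q}$, at least $k/4-C\log^3n$ of the blocks $I_1,\dots,I_k$ are active. Each active block contributes at least $a\ge1$ to $V(D)$. Thus
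$$n/m\le8V(D)+C\log^3n ,$$
which is also true when $m=n$. Inserting this in (10) proves the bound for the fixed pair.

*Uniformity.* A pair $(\psi,\psi')$ is described by at most four points of $\Theta^{1/n}$. An $n^{-6}$-net of these parameters has at most $n^C$ points. Choose $q$ large enough for a union bound over the net. By Assumption B', $\max_{t\le n}H(Y_t)\le n$ with probability at least $1-Cn^{-2}$. On this event, by Lemma 3.1(iii) and Assumption B, moving to the net changes each $D_I$ by at most $Cn^{-2}$. It therefore changes $V(D)$ by at most $C/n$. The same Lipschitz bound, in expectation, shows that $n\mu$ changes by at most $C/n$. ∎

**Theorem 8.2** *Uniformly over the sources satisfying Assumptions A, B and B', with probability at least $1-Cn^{-2}$,*
$$\ell(\widetilde\theta_n)\ge\bar\ell-C\,\frac{\log^7n}{n}.$$

**Proof:** Take $\theta\in M$, and put $\theta_\circ=\theta^{1/n}$. Define
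$$D=L(\widehat\theta_n)-L(\theta_\circ),\qquad D'=L(\widetilde\theta_n)-L(\widehat\theta_n).$$
By Definition 3.2, $D_n\ge-c_0\log n$.

A family of $\nu$ disjoint intervals can be completed to a partition of $[1,n]$ with at most $2\nu$ cuts. By (8), $D'_I\ge-|I|/n\ge-1$. Hence every interval of an optimal family for $V(D')$ has $D'_I\ge4a$, and the other pieces of the partition contribute at least $-1$ in total. It follows that
$$V(D')\le D'_n+1. \tag{11}$$

Now complete an optimal family $J_1,\dots,J_\nu$ for $V(D)$ to a partition. On each piece, apply (8) and the identity $\max\{u,v\}=\frac12(u+v)+\frac12|u-v|$. Both parts of Lemma 3.1(i) then give
$$L_n(\widehat\theta_n\oplus\theta_\circ)\ge\tfrac12\big(L_n(\widehat\theta_n)+L_n(\theta_\circ)\big)+\tfrac12\sum_l|D_{J_l}|-2\nu a-1 .$$
Since $L_n(\widetilde\theta_n)\ge L_n(\widehat\theta_n\oplus\theta_\circ)$, this implies
$$D_n'\ge\tfrac12V(D)-\tfrac12D_n-1. \tag{12}$$

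Apply Lemma 8.1 to $D$ and $D'$, and use (11) and then (12):
$$\begin{aligned}n\big(\ell(\widetilde\theta_n)-\ell(\theta_\circ)\big)&\ge\tfrac34D'_n+D_n-\tfrac14V(D)-C\log^7n\\&\ge\tfrac18V(D)+\tfrac58D_n-C\log^7n .\end{aligned}\tag{13}$$
The result follows from $V(D)\ge0$, $D_n\ge-c_0\log n$ and $\ell(\theta_\circ)\ge\bar\ell-1/n$. ∎

**Remark 8.3** Suppose that no $2N$-state HMM built from the densities of the model has contrast greater than $\bar\ell$. Then the left side of (13) is at most $1$, so $V(D)\le C\log^7n$. Lemma 8.1 gives $r(\widehat\theta_n)\le C\log^7n/n$. Thus, for every source, either doubling the number of states strictly improves the best fit, or the $N$-state MLE itself has the fast rate.

### 8.2 Lower bounds

Let $N_1,N_2\ge4$. For $c=1,2$, let $(W^c_t)_{t\in\mathbf Z}$ be independent stationary Markov chains on $\mathbf Z/N_c\mathbf Z$, which move from $i$ to $2i$ or $2i+1$ with probability $1/2$ each. After $k$ steps from $i$, the state is $2^ki$ plus a uniform element of $\{0,\dots,2^k-1\}$. So the chains are primitive, with uniform invariant law. Their two-step transition probabilities are at most $1/4$, and hence so are their $k$-step probabilities for all $k\ge2$.

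Choose $d$ so that each chain can visit all its states in $d$ consecutive instants. Let $\chi_t$ be the indicator that both do so during $(t-d,t]$. Put $\rho=\mathbf E\chi_t>0$ and $\beta=(\log2)/d$. Let $\xi_t$ be independent signs with mean $u$, independent of the chains. The source $\mathbf P_u$ is the law of
$$Y_t=(W_t^1,W_t^2,\zeta_t),\qquad\zeta_t=\chi_t\xi_t .$$
It satisfies Assumption A uniformly in $u$. Define
$$f_{1,i}(Y_t)=\mathbf 1_{\{W^1_t=i\}},\qquad f_{2,i}(Y_t)=\mathbf 1_{\{W_t^2=i\}}\,e^{\beta\zeta_t}.$$
These become probability mass functions if we multiply them by a common small constant and put the remaining mass on an extra letter, which the source never produces. This shifts all contrasts by one constant, which we omit.

Let $\psi_c$ be the HMM with the transition matrix of $W^c$ and densities $(f_{c,i})_i$. Then
$$L_n(\psi_1)=-(n-1)\log2,\qquad L_n(\psi_2)=-(n-1)\log2+\beta\sum_{t\le n}\zeta_t. \tag{14}$$
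Hence $\ell(\psi_1)=-\log2$ and $\ell(\psi_2)=-\log2+\beta\rho u$.

**Lemma 8.4** *Let $\psi$ be any finite HMM whose densities are among the $f_{c,i}$. If $\psi$ omits some $f_{2,i}$, then $\ell(\psi)\le\ell(\psi_1)$. If it omits some $f_{1,i}$, then $\ell(\psi)\le\ell(\psi_2)$.*

**Proof:** A hidden path of length $n$ determines labels $(c_t,i_t)$. Let $\nu$ be its number of runs, that is, of maximal intervals on which $c_t$ is constant. The path contributes to the likelihood only if $W_t^{c_t}=i_t$ for all $t\le n$. By independence and the Markov property, the first instant of each run costs a factor at most $1/4$, and every other instant at most $1/2$. So the path contributes with probability at most $2^{-n-\nu}$.

Suppose that $f_{2,i}$ is omitted. During a run of type 2 of a contributing path, $W^2$ avoids $i$. So $\zeta_t=0$ after the first $d-1$ instants of that run. The product of the densities along the path is therefore at most $e^{\beta d\nu}=2^\nu$. The products of transition probabilities sum, over all paths, to the number $N'$ of states. Thus $\mathbf Ee^{L_n(\psi)}\le N'2^{-n}$, and Jensen's inequality gives $\ell(\psi)\le-\log2$.

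If $f_{1,i}$ is omitted, the same argument applies to the runs of type 1. It bounds the product of the densities by $2^\nu\exp(\beta\sum_{t\le n}\zeta_t)$. Hence $\mathbf E\exp(L_n(\psi)-\beta\sum_t\zeta_t)\le N'2^{-n}$, and Jensen's inequality concludes again. ∎

**Theorem 8.5** *For each $N\ge4$ there are an $N$-state model on a finite alphabet, a family of sources satisfying Assumptions A, B and B' with common constants, and $c_1>0$, with the following property. Let $\widehat\psi_n$ be any estimator whose value is an HMM with at most $2N-1$ states, an arbitrary transition matrix, and densities chosen freely among the $b_\phi^i$. Then, for every $n$, one of the sources satisfies*
$$\mathbf P\big[\bar\ell-\ell(\widehat\psi_n)\ge c_1/\sqrt n\,\big]\ge1/3 .$$

**Proof:** Take $N_1=N_2=N$, $\Phi=\{1,2\}$, $b^i_c=f_{c,i}$, and $u=1/(4\sqrt n)$. We use Le Cam's two-point argument. Let $E$ be the event that $\widehat\psi_n$ omits some $f_{2,i}$. On $E^c$ it must omit some $f_{1,i}$, since it has fewer than $2N$ states. By Lemma 8.4, the deficit $\bar\ell-\ell(\widehat\psi_n)$ is at least $\beta\rho u$ on $E$ under $\mathbf P_u$, and on $E^c$ under $\mathbf P_{-u}$.

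The Kullback–Leibler divergence between the two laws of the sample is at most that between the laws of the signs, namely
$$nu\log\frac{1+u}{1-u}\le3nu^2=\frac3{16}.$$
By Pinsker's inequality their total variation distance is less than $1/3$. Hence $\mathbf P_u(E)+\mathbf P_{-u}(E^c)\ge2/3$. ∎

The same construction shows that penalties just above $\log\log n$, which suffice for regular nested misspecified models [2], fail for the order of an HMM. Take $N_1=4$, $N_2=5$ and $u=0$. Let the model of order $N$ consist of all $N$-state HMM's with densities among the $f_{c,i}$ whose sum is positive at every letter. Let $\Delta_n$ be the maximized log-likelihood at order 5 minus that at order 4.

**Corollary 8.6** *The two orders have the same optimal contrast, but*
$$\limsup_n\Delta_n/\sqrt{2n\log\log n}\ge\beta\sqrt\rho\quad\text{a.s.}$$
*So no penalty $o(\sqrt{n\log\log n})$ is strongly consistent for the smallest optimal order. Any penalty $o(\sqrt n)$, including BIC, prefers order 5 with probability at least $\frac12-o(1)$.*

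**Proof:** By Lemma 8.4 and (14), both optimal contrasts equal $-\log2$. At order 4 the densities must be exactly the $f_{1,i}$, so $\bar L_n$ is the maximized Markov log-likelihood of $W^1$. The successive moves from each state are fair coin tosses. By the law of the iterated logarithm, this maximum is $-n\log2+O_{a.s.}(\log\log n)$. By (14),
$$\Delta_n\ge\beta\sum_{t\le n}\zeta_t-O_{a.s.}(\log\log n).$$
Given the two chains, the sum is a simple random walk with $(\rho+o(1))n$ steps. Both assertions follow. ∎

## 9 Conclusions

The limit theory of the maximized likelihood of a finite HMM, and the comparison of two HMM classes, require neither correct specification, nor positivity, nor identifiability, nor an invertible information matrix. For approximating the best $N$-state model, the MLE attains the worst-case rate $n^{-1/2}$, and the rate drops to $1/n$, up to logarithms, at $2N$ states.

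The lower bound is proved for $N\ge4$, in a particular model, and for estimators that take their densities from that model. The threshold may be smaller for special families such as the Gaussian one. We do not claim that the power of the logarithm in Theorem 8.2 is optimal.
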